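# Simulating Local Consistency with Fewer Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a constraint problem with $n$ variables and domains of size at most $d$ whose $k$-consistency closure is empty, where $k$ is fixed. Jeavons and Petke showed that a clause-learning SAT-solver with random branching and the DECISION learning scheme refutes its direct encoding in $O((nd)^{2k})$ expected restarts. Like them, we assume that learned clauses are never deleted. We reduce the bound to $O((nd)^{k+1})$ in the worst case, for every asserting learning scheme, by changing the branching strategy. The new strategy is deterministic, does not depend on $k$, and never reads a clause. Within the same bound it finds a solution to any satisfiable instance of tree-width at most $k$. For random branching, we extend the $O((nd)^{2k})$ bound to every asserting scheme and show that it cannot be improved. With DECISION learning and a restart after each conflict, some instances need $\Omega((nd)^{2k})$ expected restarts, for all sufficiently large $n$ and $d$. That solver also needs $2^{\Omega(\sqrt n)}$ expected restarts on some satisfiable instances of tree-width 1.

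## 1. Introduction

Local consistency has been the basic form of inference in constraint solving since the work of Mackworth (1977) and Freuder (1978). Its higher levels are expensive. With $n$ variables and $d$ values, the algorithm of Cooper (1989) takes time $O((nd)^{k+1})$ to compute what we call the $k$-consistency closure.

Clause-learning SAT-solvers contain no such procedure, yet Jeavons and Petke (2012) proved that they obtain its effect. Their main result (their Theorem 4) concerns a solver that branches at random and uses the DECISION learning scheme. If the $k$-consistency closure of an instance is empty, this solver refutes the direct encoding in $O((nd)^{2k})$ expected restarts. For other asserting schemes, including the usual 1UIP scheme, their Theorem 2 gives $O((nd)^{2k+1})$.

These results build on Pipatsrisawat and Darwiche (2009) and on Atserias, Fichte, and Thurley (2011). The latter treat formulas with $N$ variables and resolution width $k$. Up to logarithmic factors, they obtain $N^{2k}$ restarts for DECISION and $N^{2k+1}$ for general asserting schemes. Later work on specific branching strategies includes exponential lower bounds for common deterministic heuristics (Vinyals, 2020) and a polynomial upper bound for one such heuristic on the ordering principle (Samar, Vinyals, & Ganesh, 2026). To our knowledge, the exponent $2k$ has been neither lowered nor shown to be necessary.

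In this paper we show that the exponent $2k$ is exactly the cost of branching at random, and that another strategy nearly halves it. We use the solver model of Jeavons and Petke, in which no clauses are deleted, and we fix $k\ge1$.

- Random branching refutes every instance with empty $k$-consistency closure in $O((nd)^{2k})$ expected restarts, with *any* asserting learning scheme (Theorem 1).
- A single deterministic strategy, the *agenda strategy*, refutes these instances in $O((nd)^{k+1})$ restarts, again with any asserting scheme (Theorem 2). This is the exponent of Cooper's algorithm, and it is smaller than $2k$ for all $k\geq2$. Within the same bound the strategy solves all instances of tree-width at most $k$, satisfiable or not (Theorem 3).
- The change of strategy is necessary. With DECISION learning and a restart after each conflict, random branching can need $\Omega((nd)^{2k})$ expected restarts, for all large $n$ and $d$ (Theorem 4). On satisfiable instances of tree-width 1 it can need $2^{\Omega(\sqrt n)}$ (Theorem 5).

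The first two bounds also hold for bounded-width resolution, where they improve on those of Atserias et al. (2011).

## 2. Preliminaries

This section fixes our terminology for constraint problems, encodings and solvers.

### 2.1 Constraint Satisfaction Problems and $k$-Consistency

An instance $P$ of the constraint satisfaction problem (CSP) has $n\geq1$ variables and a set of constraints. Each variable $v$ has a non-empty domain $D_v$ of at most $d$ values. The *size* of a partial assignment is the number of variables it assigns. A *partial solution* is a partial assignment that satisfies every constraint whose scope it covers. For a partial assignment $B$, we obtain $P[B]$ from $P$ by adding the unary constraint $v=B(v)$ for each $v$ that $B$ assigns.

**Definition 1** *(Atserias, Bulatov, & Dalmau, 2007) Start with the set $H$ of all partial solutions of size at most $k+1$. While there are $f\in H$ of size at most $k$ and a variable $v$ such that no extension of $f$ in $H$ assigns $v$,* discard *$f$, that is, remove $f$ and all its extensions from $H$. The set that remains is the **$k$-consistency closure** of $P$.*

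The closure is closed under restriction, and each member of size at most $k$ extends, within the closure, to any further variable.

An instance has *tree-width* at most $k$ if there is a tree of *bags*, each a set of at most $k+1$ variables, with two properties: every scope lies in some bag, and the bags containing any one variable form a non-empty subtree.

### 2.2 The Direct Encoding

The direct encoding $\Phi$ of $P$ has a Boolean variable $x_{va}$ for each $v$ and each $a\in D_v$. We write $N\le nd$ for the number of Boolean variables, and assume $N\ge2$. We identify a partial assignment $f$ with the set of Boolean variables $x_{vf(v)}$. The *no-good* of a set $G$ of Boolean variables is the clause $\bigvee_{x\in G}\neg x$.

The encoding contains the at-least-one clauses $\bigvee_{a\in D_v}x_{va}$, the at-most-one clauses $\neg x_{va}\vee\neg x_{vb}$ for $a\neq b$, and the no-good of every assignment to a scope that its constraint forbids.

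### 2.3 Clause-Learning SAT-Solvers

A solver maintains a database $\Delta$, initially $\Phi$, and a *state*, which is a consistent set of literals. It applies unit propagation as long as it can. If every clause is then satisfied it reports a solution, and otherwise its *branching strategy* makes a *decision*.

A falsified clause is a *conflict*. If the state contains no decision, the solver reports unsatisfiability. Otherwise it learns a clause, and then either backtracks or *restarts* from the empty state.

**Assumption 1** *Learned clauses are never deleted. Each is implied by the database and is* asserting*: all its literals are false at the conflict, and exactly one of them was unassigned just before the last decision.*

The DECISION scheme (Zhang, Madigan, Moskewicz, & Malik, 2001) learns the negations of those decisions from which the conflict was derived. Both it and 1UIP satisfy Assumption 1.

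A *round* runs from the start, or from a restart, until the next conflict or until the solver halts. Our upper bounds hold for any restart policy. If the solver restarts after each conflict, they also bound the number of learned clauses.

*Random branching* sets a uniformly random unassigned variable to TRUE. Equivalently, each round draws a uniformly random ordering of all the Boolean variables and always decides the first unassigned one. As in Jeavons and Petke (2012), a solver with random branching is called a *standard randomised* SAT-solver.

## 3. $k$-Consistency and Unit Propagation

For a set of literals $A$, let $U_\Delta(A)$ be the smallest set of literals that contains $A$ and obeys two rules:

- if it contains the negations of all but one of the literals of a clause in $\Delta$, then it contains the remaining literal;
- if it contains a literal and its negation, then it contains all $2N$ literals.

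When the second rule applies, we say that $A$ **fails** in $\Delta$. We omit $\Delta$ when it is the current database.

We use the following standard facts. The operator $U_\Delta$ is idempotent, and monotone in both $A$ and $\Delta$. If a round has made the decisions $Q$, then propagation reaches a conflict if $Q$ fails, and otherwise reaches the state $U(Q)$. Propagation is also *sound*: a solution that makes $A$ true makes $U(A)$ true.

Our first step is to express $k$-consistency in these terms.

**Definition 2** *Let $B$ be a set of Boolean variables. A **$k$-cascade** over $B$ is a sequence $A_1,\dots,A_m$ of sets of at most $k$ Boolean variables such that $B\cup A_i\cup E_i$ fails in $\Phi$ for each $i$, where*
$$E_i=\{\neg y \mid y\in A_j \text{ and } A_j\setminus\{y\}\subseteq A_i \text{ for some } j<i\}.$$

The next lemma is a version, relative to $B$, of one direction of Theorem 1 of Jeavons and Petke (2012).

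**Lemma 1** *For any partial assignment $B$, some $k$-cascade over $B$ contains every partial assignment of size at most $k$ that is not in the $k$-consistency closure of $P[B]$. In particular, if the closure of $P$ is empty, then some $k$-cascade over $\emptyset$ contains $\emptyset$.*

*Proof.* Apply Definition 1 to $P[B]$, and list the discarded assignments in order. Suppose that $A_i$ is discarded because of the variable $v$. Then $A_i$ does not assign $v$. For each $a\in D_v$, the assignment $A_i\cup\{x_{va}\}$ either violates a constraint of $P[B]$ or contains some $A_j$ with $j<i$. Since $A_i$ was still in $H$, that constraint, or that $A_j$, involves $v$.

In the first case $\neg x_{va}\in U_\Phi(B\cup A_i)$, by a no-good or an at-most-one clause. In the second case $\neg x_{va}\in E_i$. Hence the at-least-one clause for $v$ is falsified, and $B\cup A_i\cup E_i$ fails.

Now append the other partial assignments of size at most $k$ that lie outside the closure. If such an $A_i$ violates a constraint of $P[B]$, then $B\cup A_i$ fails. Otherwise it contains a discarded $A_j$, and then $A_i\cup E_i\supseteq A_j\cup E_j$. □

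A **pair** is a set $A$ of Boolean variables with a chosen element $x\in A$. The pair $(A,x)$ is **settled** over $B$ if $\neg x\in U(B\cup(A\setminus\{x\}))$. For $B=\emptyset$ this is the notion of absorption at a literal (Atserias et al., 2011). A settled pair remains settled as $\Delta$ and $B$ grow.

**Lemma 2** *Let $A_1,\dots,A_m$ be a $k$-cascade over $B$. If every pair $(A_j,y)$ with $j<i$ and $A_j\setminus\{y\}\subseteq A_i$ is settled over $B$, then $B\cup A_i$ fails.*

*Proof.* The hypothesis gives $E_i\subseteq U(B\cup A_i)$, and $\Phi\subseteq\Delta$. □

A solver can examine a pair through its first few decisions, much as clause vivification examines a clause (Piette, Hamadi, & Saïs, 2008).

**Definition 3** *A **test** of $(A,x)$ over $B$ begins after the initial propagation of a round. It visits the elements of $B$, then those of $A\setminus\{x\}$, and then $x$. A true variable is skipped, and an unassigned variable is decided TRUE and propagated. The test is* blocked *if it visits a false variable,* conflicts *if propagation reaches a conflict, and* passes *otherwise.*

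Earlier analyses allow up to $N$ asserting clauses for each clause of a refutation. We avoid this factor by measuring the progress on all small sets together. Put
$$\Psi=\sum_{|A|<k}|U_\Delta(B\cup A)|,$$
where $A$ ranges over sets of Boolean variables. There are at most $2N^{k-1}$ terms, so $\Psi\le4N^k$. Moreover, $\Psi$ never decreases as $\Delta$ and $B$ grow.

**Lemma 3** *Consider a test of $(A,x)$ over $B$, with $|A|\le k$, during which the solver does not halt.*

1. *If it passes, then $B\cup A$ does not fail.*
2. *If it is blocked, then $(A,x)$ is settled over $B$.*
3. *If it conflicts, and $B$ does not fail, then the learned clause increases $\Psi$.*

*Proof.* If the test passes, then the state is consistent, closed under propagation, and contains $B\cup A$. This gives (1).

If the test is blocked, then the state lies in $U(B\cup(A\setminus\{x\}))$. Either the false variable is $x$, or $B\cup(A\setminus\{x\})$ fails. Both cases give (2).

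For (3), the last decision is made after all of $B$ has been visited, because $B$ does not fail. Let $A'$ be the set of elements of $A$ visited before that decision. Then $|A'|<k$, and the state just before the decision is $U(B\cup A')$. By Assumption 1, the learned clause has one literal unassigned in that state, and all its other literals are false in it. So $U(B\cup A')$ grows. □

## 4. $k$-Consistency and SAT-Solvers

We first remove the restriction to the DECISION scheme from the theorem of Jeavons and Petke.

**Theorem 1** *If the $k$-consistency closure of $P$ is empty, then a standard randomised SAT-solver satisfying Assumption 1 makes at most $4(nd)^{2k}$ expected restarts on the direct encoding of $P$.*

*Proof.* Take $B=\emptyset$ and a $k$-cascade containing $\emptyset$, as in Lemma 1. Consider the start of a round. If $\emptyset$ fails, then the solver halts. Otherwise, let $A$ be the first member of the cascade that is empty or has an unsettled pair. By Lemma 2, $A$ fails. So $A$ is not empty, and some pair $(A,x)$ is unsettled.

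With probability at least $N^{-k}$, the random ordering begins with the elements of $A\setminus\{x\}$ followed by $x$. The round then begins with a test of $(A,x)$. By Lemma 3 this test can neither pass nor be blocked, so it increases $\Psi$.

Thus each round that does not halt increases $\Psi$ with conditional probability at least $N^{-k}$. Since $\Psi\le4N^k$, the expected number of such rounds is at most $4N^{2k}$. □

### 4.1 The Agenda Strategy

Random branching searches all small sets afresh for each step of a cascade. However, the pair $(A,x)$ can contribute, through Lemma 2, only to sets that contain $A\setminus\{x\}$. This suggests keeping a work-list, as in the consistency algorithms of Mackworth (1977). Branching from a list of clauses is also familiar in practice (Dershowitz, Hanna, & Nadel, 2005).

The agenda strategy keeps separate records for each *level* $j=1,2,\dots$. Level $j$ has a *base* $B_j$, which is initially empty. It marks each pair $(A,x)$ with $|A|\le j$ as *open*, *dormant* or *closed*, and initially all are open. Round number $r=1,2,\dots$ belongs to level $j$ if $r$ is an odd multiple of $2^{j-1}$.

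---

**Algorithm 1** The agenda strategy, in a round of level $j$

All marks are those of level $j$. After the initial propagation, unless the solver has halted:

1. If no pair is open, and $(\{x\},x)$ is dormant for some $x\notin B_j$, then add one such $x$ to $B_j$ and reopen all dormant pairs.
2. If some pair is open, choose an open pair $(A,x)$ and test it over $B_j$.
   - If the test conflicts, leave the pair open.
   - If it passes, make the pair dormant.
   - If it is blocked, close the pair, and reopen every dormant pair $(A',x')$ with $A\setminus\{x\}\subseteq A'$.
3. Make all other decisions before the next restart by an arbitrary heuristic.

---

Steps 1 and 2 do not read the clauses or use $k$, and they need not know which Boolean variables encode the same CSP variable. Only pairs that have been tested need to be stored, so at most $r$ pairs are stored after $r$ rounds.

**Theorem 2** *If the $k$-consistency closure of $P$ is empty, then a SAT-solver that satisfies Assumption 1 and uses the agenda strategy makes fewer than $(4nd)^{k+1}$ restarts on the direct encoding of $P$.*

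We prove this using two lemmas. The first describes an exhausted level, and the second counts tests.

**Lemma 4** *Suppose that level $k$ has no open pair at the start of some round. Then for each member $A$ of any $k$-cascade over $B_k$, the set $B_k\cup A$ fails and all the pairs $(A,x)$ are closed at level $k$.*

*Proof.* We use induction along the cascade. Call $(A',y)$ a *premise* of $A$ if $A'$ is an earlier member and $A'\setminus\{y\}\subseteq A$. By induction, all premises are closed. By Lemma 3, each has been settled since it was closed. Hence $B_k\cup A$ fails, by Lemma 2.

Suppose that some pair $(A,x)$ is dormant. Then its last test passed, and it has not been reopened since. Closing a premise or enlarging $B_k$ would have reopened it. So at the time of that test the base was already $B_k$, and all premises were already closed. By Lemma 2, $B_k\cup A$ failed at that time, which contradicts Lemma 3(1). □

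**Lemma 5** *Suppose that every round of level $k$ in which the solver does not halt makes a test, over a base that does not fail. Then the solver makes fewer than $(4N)^{k+1}$ restarts.*

*Proof.* Level $k$ has at most $N^k$ pairs, because each has the form $(\{x_1,\dots,x_k\},x_k)$ for some $k$-tuple of Boolean variables.

Fix a pair $(A',x')$. Step 1 reopens it at most $N$ times. There are at most $2^kN$ pairs $(A,x)$ with $A\setminus\{x\}\subseteq A'$, and each is closed at most once, so step 2 reopens it at most $2^kN$ times. Hence at most $N^k(1+N+2^kN)$ tests of level $k$ pass or are blocked. By Lemma 3(3), at most $4N^k$ of them conflict.

Since $N\geq2$, the total is less than $(2^k+4)N^{k+1}\le2^{k+2}N^{k+1}$. The $i$-th round of level $k$ has a number less than $2^ki$, and the bound follows. □

*Proof of Theorem 2.* Suppose that a round of level $k$ starts with $B_k=\emptyset$ and no open pair. Then $\emptyset$ fails, by Lemmas 1 and 4, so the solver halts during the initial propagation. Therefore $B_k$ stays empty, and every round of level $k$ that does not halt makes a test. In such a round $\emptyset$ does not fail, so Lemma 5 applies. □

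This proof does not need step 1. If step 1 is omitted, a round of level $j$ prescribes at most $j$ decisions, which is at most two per round on average. All other decisions can be left to the solver's usual heuristic.

**Example 1** *The chains of inequalities in Example 7 of Jeavons and Petke (2012), with groups of size $s$, have tree-width $2s-1$. Their bound for these instances is $O((nd)^{4s-2})$, whereas Theorem 2 gives $O((nd)^{2s})$.*

The same arguments apply to the setting of Atserias et al. (2011).

**Corollary 1** *Suppose that a set of non-empty clauses over $N$ variables has a resolution refutation in which every derived clause has at most $k$ literals, where $k$ is fixed. Under Assumption 1, a solver that decides uniformly random unassigned literals makes $O(N^{2k})$ expected restarts. A solver that uses the agenda strategy, with literals in place of variables, makes $O(N^{k+1})$ restarts.*

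*Proof.* Allow pairs, bases, cascades and the sum $\Psi$ to use sets of literals. For each derived clause, in order, let $A_i$ be the set of negations of its literals. Each of its two parent clauses puts its own pivot literal into $U_\Phi(A_i)$ if it is an initial clause, and into $E_i$ if it is a derived clause. The two pivot literals are complementary, so we have a $k$-cascade over $\emptyset$ that contains $\emptyset$. This replaces Lemma 1, and the proofs of Theorems 1 and 2 go through with $2N$ in place of $N$. □

### 4.2 Finding Solutions

Step 1 of Algorithm 1 carries out, within a single run of the solver, the usual procedure of fixing one variable at a time and restoring consistency.

**Theorem 3** *If $P$ has tree-width at most $k$, then a SAT-solver that satisfies Assumption 1 and uses the agenda strategy makes fewer than $(4nd)^{k+1}$ restarts on the direct encoding of $P$, whether or not $P$ has a solution.*

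*Proof.* We use a well-known property of bounded tree-width (see Dalmau, Kolaitis, & Vardi, 2002):

$(*)$ For any $B$, every assignment of size 1 in the $k$-consistency closure of $P[B]$ extends to a solution of $P[B]$.

To see this, root the tree at a bag containing the assigned variable, and extend the assignment to that bag within the closure. For each child bag in turn, restrict the parent's assignment to the shared variables and extend it to the child within the closure. The resulting assignments agree, and they satisfy every constraint.

If $P$ has no solution, then its closure is empty by $(*)$, and Theorem 2 applies. So suppose that $P$ has a solution. We show by induction that $B_k$ is always contained in a solution, and that every round of level $k$ that does not halt makes a test. By soundness $B_k$ then never fails, and Lemma 5 gives the result.

If $B_k$ ever becomes a complete solution, then the test in that round makes the solver report it. So consider a round of level $k$ that starts with no open pair, with $B_k$ properly contained in a solution. Choose $x$ in that solution and outside $B_k$. By soundness, $(\{x\},x)$ is not settled over $B_k$. Hence it is not closed, and so it is dormant. Step 1 therefore applies, and a test follows.

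Let $x'$ be the variable that step 1 adds. The pair $(\{x'\},x')$ was not closed, so by Lemmas 1 and 4 the assignment $\{x'\}$ is in the closure of $P[B_k]$. By $(*)$, $B_k\cup\{x'\}$ is contained in a solution. □

The proof uses tree-width only through $(*)$, so the theorem holds for every instance with that property.

## 5. Lower Bounds for Random Branching

Throughout this section, *the solver* is a standard randomised SAT-solver that uses the DECISION scheme and restarts after each conflict.

The decisions of any round form a partial solution, since a variable that would complete a no-good or at-most-one clause of $\Phi$ is already false. The learned clause is the no-good of a subset $G$ of the decisions, and $G$ fails in the database of that round. We call $G$ a *learned set*. If $P$ consists of parts that share no variables, then by induction each learned set lies within one part.

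**Theorem 4** *For each $k\ge1$ there are $c>0$ and $n_0$ with the following property. For all $n\geq n_0$ and $d\ge8k+5$, there is a CSP instance with $n$ variables, maximum domain size $d$, constraints of arity at most $k+1$, and empty $k$-consistency closure, on whose direct encoding the solver makes at least $c(nd)^{2k}$ restarts with probability at least $1/2$.*

Berkholz (2014) showed that $k$-consistency can require $\Omega((nd)^k)$ nested propagation steps. This is not enough for our purpose, because the solver may find short cuts through clauses with more than $k$ literals. Trade-offs that tolerate extra width are known for resolution (de Rezende, Fleming, Janett, Nordström, & Pang, 2024; Göös, Maystre, Risse, & Sokolov, 2024), but they do not give the exponent we need.

We build a chain of $\Omega((nd)^k)$ steps that has no short cuts of width $4k$, and add a second part that keeps rounds short. Like Göös et al., we use pointers and an adversary argument in the style of Atserias and Dalmau (2008).

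### 5.1 The Instance

Write $[m]=\{1,\dots,m\}$, and put
$$w=4k,\qquad g=w+1,\qquad K=2w+3,\qquad p=\Big\lfloor\frac{n}{2(k+1)K}\Big\rfloor,\qquad q=\Big\lfloor\frac{d-2}{K}\Big\rfloor .$$
Let $M=(pq)^k+k-1$. Choose a sequence $(i_1,b_1),\dots,(i_M,b_M)$ over $[p]\times[q]$ in which all blocks of $k$ consecutive terms are different (de Bruijn, 1946). Put $s_0=\#$, and $s_t=(t\bmod(k+1),\,i_t,\,b_t)$ for $1\le t\le M$.

The **chain part** has a *root* variable with domain $[K]$. It also has a variable $v(\ell,i,c)$ for each $\ell\in\{0,\dots,k\}$, $i\in[p]$ and $c\in[K]$. This variable has *name* $c$, and its domain consists of $[q]\times[K]$ and two *idle* values. The root has no name.

A *tile* is an assignment of a non-idle value to one of these variables. The tile that gives the root the value $c'$ has *symbol* $\#$ and *pointer* $c'$. The tile $v(\ell,i,c)=(b,c')$ has symbol $(\ell,i,b)$ and pointer $c'$.

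For $0\le t\le M$, a **$t$-window** is a sequence of tiles with symbols $s_{\max(0,t-k+1)},\dots,s_t$, in which the pointer of each tile but the last is the name of the next tile's variable. Different values of $t$ give different sequences of symbols. For $t\ge k$ there are exactly $K^{k+1}$ $t$-windows, each with $k$ tiles.

For $t<M$, a $t$-window with last pointer $c$ **calls** the variable $v((t+1)\bmod(k+1),\,i_{t+1},\,c)$. The first coordinates ensure that the variables of a window and the variable it calls are all distinct. The constraints of the chain part are these:

- for $t<M$, if a $t$-window is present, then the variable it calls takes a value of the form $(b_{t+1},c')$;
- no $M$-window is present.

The **clique part** consists of the remaining $h\ge n/2-1$ variables, each with domain $[d]$. The *colour* of a value is its residue modulo $g$, and binary constraints require these variables to take pairwise different colours. Each colour has at least $\lfloor d/g\rfloor\geq2$ values.

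For large $n$ we have $h>g$ and $M>k$, and there are $\alpha,\beta>0$, depending only on $k$, such that
$$(h-g)\lfloor d/g\rfloor\ge\alpha nd,\qquad M-k\ge\beta(nd)^k .$$

The $k$-consistency closure of this instance is empty. Otherwise it would contain an assignment to the root, which is a 0-window. If it contains a $t$-window with $t<M$, then it contains an extension to the called variable, and hence a $(t+1)$-window. So it would contain an $M$-window, which is forbidden.

### 5.2 Analysis

For $0\le T<M$, call a set of Boolean variables **$T$-good** if it is a partial solution, its tiles have pairwise different pointers, and it contains no $t$-window with $t>T$. Every subset of a $T$-good set is $T$-good.

**Lemma 6** *Let $f$ be $T$-good, of size at most $w$, and contain no $T$-window. For any variable $v$ not assigned by $f$, there are at least two values $a$ such that $f\cup\{x_{va}\}$ is $T$-good.*

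*Proof.* First note that when all pointers are different, at most one window has any given last pointer. Indeed, two such windows agree when read backwards, so one is a suffix of the other. A proper suffix would have fewer than $k$ tiles, so it would begin with a root tile, and a root tile has no predecessor. In particular, at most one window of $f$ calls $v$.

If $v$ is in the clique part, choose a value of one of the colours not used by $f$. If $v$ is a chain variable other than the root, and no window of $f$ calls it, choose an idle value. This creates no window and violates no constraint. In both cases there are at least two choices.

Otherwise $v$ is the root, or is called by a $t$-window $W$ of $f$, where $t<T$. Call $c'\in[K]$ *fresh* if it is not a pointer in $f$, and is not the name of $v$ or of a variable assigned by $f$. At least $K-(2w+1)=2$ elements are fresh. For a fresh $c'$, give $v$ the value $c'$ if it is the root, and the value $(b_{t+1},c')$ otherwise.

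The pointers remain different, and the constraint imposed by $W$, if any, is satisfied. No assigned variable has name $c'$, so any new window ends with the new tile. By uniqueness, the only new window is the 0-window, or the $(t+1)$-window formed from the end of $W$ and the new tile. Its index is at most $T$, and it calls an unassigned variable. So the extension is $T$-good. □

**Lemma 7** *Suppose that no learned set of size at most $w$ is $T$-good. Let $f$ be as in Lemma 6, and suppose that $f$ has fewer than $w$ elements in common with each learned set. Then $f$ does not fail.*

*Proof.* Let $X$ consist of $f$ and all literals $\neg x$ such that $f\cup\{x\}$ is not $T$-good. The set $X$ is consistent, so it is enough to show that it is closed under unit propagation. By Lemma 6, each at-least-one clause is satisfied by $f$ or has two literals that are not false in $X$.

Every other clause is the no-good of some set $G$. Suppose that $x\in G$ and $G\setminus\{x\}\subseteq f$. If the clause is in $\Phi$, then $G$ is not a partial solution. If it was learned, then $|G|\le w$. In either case $G$ is not $T$-good. So $f\cup\{x\}$ is not $T$-good, and $\neg x\in X$. □

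Let $Q_r$ be the set of decisions of round $r$. Put $T_1=M-1$. Put $T_{r+1}=T_r-1$ if $Q_r$ contains a $T_r$-window, and $T_{r+1}=T_r$ otherwise. Two sets *collide* if they have at least $w$ elements in common. Round $r$ is **regular** if it takes place, $T_r\ge k$, and no two of $Q_1,\dots,Q_{r-1}$ collide.

**Lemma 8** *At the start of a regular round $r$, no learned set of size at most $w$ is $T_r$-good. The round ends with a restart.*

*Proof.* The first claim is trivial for $r=1$. If $r>1$, then round $r-1$ is also regular. Since $T_r$-good sets are $T_{r-1}$-good, by induction we need only consider the set $G\subseteq Q_{r-1}$ learned in round $r-1$.

Suppose that $|G|\le w$ and $G$ is $T_r$-good. Then $G$ is $T_{r-1}$-good, and by the definition of $T_r$ it contains no $T_{r-1}$-window. It collides with no earlier learned set, because $Q_{r-1}$ collides with no earlier set of decisions. By Lemma 7, $G$ did not fail in round $r-1$, which is a contradiction.

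Lemma 7 now shows that $\emptyset$ does not fail in round $r$. As the instance has no solution, the round ends with a restart. □

For a regular round $r$, let $Q_r^*$ be the set of its decisions up to and including the first one that creates a collision with one of $Q_1,\dots,Q_{r-1}$. If there is no such decision, let $Q_r^*=Q_r$. For all other $r$, let $Q_r^*=\emptyset$.

**Lemma 9** *There is a constant $\gamma$, depending only on $k$, such that for any set $Y$ of $y$ Boolean variables, with $1\le y\le w$, and any history of the rounds before $r$,*
$$\Pr[Y\subseteq Q_r^*]\le\gamma(nd)^{-y}.$$

*Proof.* We may assume that round $r$ is regular. Consider a moment at which a decision of $Q_r^*$ is about to be made, and let $f$ be the set of clique decisions made so far. These have different colours. If all $g$ colours had been used, then propagation would have removed every value of an undecided clique variable. Hence $|f|<g$.

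A learned set in the clique part is a partial solution without tiles, so it is $T_r$-good. By Lemma 8 it has more than $w$ elements. Fewer than $w$ of them are in $f$, as there has been no collision yet.

It follows that propagation in the clique part falsifies only the other values of the decided variables and the values of the used colours. Indeed, once these are false, every learned clause of this part still has two literals that are not false, and so does the at-least-one clause of every undecided variable. Thus at least $(h-g)\lfloor d/g\rfloor\ge\alpha nd$ Boolean variables of the clique part are unassigned.

Call a decision *relevant* if it lies in $Y$ or in the clique part. Then $Q_r^*$ contains at most $g+y$ relevant decisions. Given everything before it, each relevant decision lies in $Y$ with probability at most $y/(\alpha nd)$. A union bound over the positions of the elements of $Y$ among the relevant decisions gives
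$$\Pr[Y\subseteq Q_r^*]\le\binom{g+y}{y}\Big(\frac{y}{\alpha nd}\Big)^{y}.$$
This proves the lemma. □

*Proof of Theorem 4.* Let $R=\lfloor\varepsilon(nd)^{2k}\rfloor$, for a small $\varepsilon>0$ depending only on $k$. We bound the probabilities of two events.

The first event is that two of $Q_1^*,\dots,Q_R^*$ collide. Apply Lemma 9 to each of the two rounds and each set $Y$ of size $w=4k$. The probability of this event is at most
$$R^2(nd)^w\gamma^2(nd)^{-2w}\le\varepsilon^2\gamma^2 .$$

The second event is that $Q_r^*$ contains a $T_r$-window for at least $M-k$ regular rounds $r\le R$. The value $T_r$ is determined by the earlier rounds, and $T_r\geq k$ in a regular round. By Lemma 9, the expected number of such rounds is at most $RK^{k+1}\gamma(nd)^{-k}$. By Markov's inequality, the event has probability at most $\varepsilon K^{k+1}\gamma/\beta$.

Choose $\varepsilon$ so that both bounds are at most $1/4$, and suppose that neither event occurs. We claim that every round $r\le R$ is regular and has $Q_r^*=Q_r$. Round 1 is regular. Suppose that round $r\leq R$ is regular and that the claim holds for all earlier rounds. Since the first event does not occur, $Q_r^*=Q_r$, and this set collides with no earlier one. Since the second does not occur, $T_{r+1}\ge(M-1)-(M-k-1)=k$. By Lemma 8, round $r+1$ takes place, so it is regular.

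Hence, with probability at least $1/2$, the solver makes at least $R$ restarts. For large $n$ we may take $c=\varepsilon/2$. □

### 5.3 Satisfiable Instances

Jeavons and Petke (2012) remark, after their Theorem 4, that their solver decides instances of tree-width $k$ in $O((nd)^{2k})$ expected restarts. This is correct for unsatisfiable instances, and cutting off the run gives a decision procedure with bounded error. On satisfiable instances, however, the solver itself can take far longer to halt.

**Theorem 5** *For each $m\ge2$ there is a satisfiable binary CSP instance of tree-width 1, with $n=m(m+1)$ and $d=12m^2$, on whose direct encoding the solver makes at least $2^{m-1}$ restarts with probability at least $1/2$.*

*Proof.* The instance consists of $m$ disjoint stars. Each star has a centre $z$ with domain $[m]\times\{0,1\}$, and leaves $u_1,\dots,u_m$ with domain $\{0,\dots,d-1\}$. The constraint on $z$ and $u_e$ requires $u_e=0$ whenever $z\in\{(e,0),(e,1)\}$.

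A partial solution on one star extends to a solution of the instance unless it gives non-zero values to all $m$ leaves, in which case it cannot assign the centre. By soundness, every learned set therefore consists of non-zero values for the $m$ leaves of one star.

Fix the history before a round $r\le2^{m-1}$, and consider the random ordering used in that round. For a given star, let $y_e$ be the first Boolean variable of $u_e$ in the ordering. The $y_e$ are independent, and each is uniform over $d$ possibilities. Call the star a *trap* if:

- (a) each $y_e$ stands for a non-zero value and precedes all the Boolean variables of the centre; and
- (b) no learned set contains $m-1$ of the $y_e$.

Condition (a) is violated with probability at most $m(2m+1)/(d+2m)\le1/4$. Condition (b) is violated with probability at most $2^{m-1}m\,d^{-(m-1)}\le1/4$. The relative orderings within different stars are independent, so the probability that no star is a trap is at most $2^{-m}$.

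Suppose that some star is a trap. While fewer than $m$ of its $y_e$ have been decided, (b) ensures that no learned clause of this star is unit, and two values of the centre remain. Propagation in the star then falsifies only the other values of the decided leaves and the corresponding values of the centre. So, unless a conflict occurs elsewhere first, the solver decides each $y_e$ in turn, and the last of these decisions falsifies the at-least-one clause of the centre. In either case the round ends with a restart.

Thus each of the first $2^{m-1}$ rounds finds a solution with conditional probability at most $2^{-m}$, and a union bound completes the proof. □

By Theorem 3, the agenda strategy solves these instances in $O((nd)^2)$ restarts.

## 6. Conclusions

For fixed $k$, we have determined the worst-case expected number of restarts that the solver of Jeavons and Petke needs to simulate $k$-consistency. When it restarts after each conflict, this number is $\Theta((nd)^{2k})$, and the upper bound holds for every asserting learning scheme. A strategy that remembers the outcomes of its own opening decisions needs only $O((nd)^{k+1})$ restarts, and it also finds solutions to instances of tree-width at most $k$.

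These bounds count restarts rather than running time, and we have not evaluated the agenda strategy experimentally. Two theoretical questions remain open. Our lower bounds use the fact that DECISION learning produces only no-goods here, and we do not know whether they hold for 1UIP. We also do not know whether a strategy that never reads the clauses can achieve an exponent below $k+1$.

## References

Atserias, A., Bulatov, A. A., & Dalmau, V. (2007). On the power of $k$-consistency. In *ICALP'07*, pp. 279–290.

Atserias, A., & Dalmau, V. (2008). A combinatorial characterization of resolution width. *Journal of Computer and System Sciences*, *74*(3), 323–334.

Atserias, A., Fichte, J. K., & Thurley, M. (2011). Clause-learning algorithms with many restarts and bounded-width resolution. *Journal of Artificial Intelligence Research*, *40*, 353–373.

Berkholz, C. (2014). The propagation depth of local consistency. In *CP'14*. arXiv:1406.4679.

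Cooper, M. C. (1989). An optimal $k$-consistency algorithm. *Artificial Intelligence*, *41*(1), 89–95.

Dalmau, V., Kolaitis, P. G., & Vardi, M. Y. (2002). Constraint satisfaction, bounded treewidth, and finite-variable logics. In *CP'02*.

de Bruijn, N. G. (1946). A combinatorial problem. *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, *49*, 758–764.

de Rezende, S. F., Fleming, N., Janett, D. A., Nordström, J., & Pang, S. (2024). Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler-Leman. arXiv:2411.14267.

Dershowitz, N., Hanna, Z., & Nadel, A. (2005). A clause-based heuristic for SAT solvers. In *SAT'05*.

Freuder, E. C. (1978). Synthesizing constraint expressions. *Communications of the ACM*, *21*(11), 958–966.

Göös, M., Maystre, G., Risse, K., & Sokolov, D. (2024). Supercritical tradeoffs for monotone circuits. arXiv:2411.14268.

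Jeavons, P., & Petke, J. (2012). Local consistency and SAT-solvers. *Journal of Artificial Intelligence Research*, *43*, 329–351. arXiv:1401.4613.

Mackworth, A. K. (1977). Consistency in networks of relations. *Artificial Intelligence*, *8*(1), 99–118.

Piette, C., Hamadi, Y., & Saïs, L. (2008). Vivifying propositional clausal formulae. In *ECAI'08*.

Pipatsrisawat, K., & Darwiche, A. (2009). On the power of clause-learning SAT solvers with restarts. In *CP'09*, pp. 654–668.

Samar, S., Vinyals, M., & Ganesh, V. (2026). An exponential separation between deterministic CDCL and DPLL solvers. In *SAT'26*. arXiv:2603.16156.

Vinyals, M. (2020). Hard examples for common variable decision heuristics. In *AAAI'20*.

Zhang, L., Madigan, C. F., Moskewicz, M. W., & Malik, S. (2001). Efficient conflict driven learning in a Boolean satisfiability solver. In *ICCAD'01*, pp. 279–285.
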